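# Blocking Is Nearly Optimal for Smoothing and Parameter Estimation in High-Dimensional State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors in the error and in the exponent of the cost, how much computation is needed for smoothing and parameter estimation in state-space models with arbitrarily strong local interactions. The answer is governed by $\beta(k)$, the number of edges per vertex that must be cut to split the interaction graph into blocks of at most $k$ vertices. First, we prove that the blocked particle smoother of Finke and Singh, run with $e^{O(k)}$ particles, has error $O(\beta(k))$ per site, uniformly in the data, the dimension and the time horizon. We then show that, on every connected graph of bounded degree, no algorithm substantially improves this trade-off, even if it is given samples from the exact filter. The lower bound assumes the exponential time hypothesis for arbitrary data, and the hardness of sparse noisy parities for data drawn from the model. Finally, under the latter assumption, we identify the minimax rate of polynomial-time estimation of a scalar parameter from $n$ observations on a $d$-dimensional lattice. It is $(\log n)^{-1/(2d)+o(1)}$, although exact maximum likelihood attains $n^{-1/2+o(1)}$.

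## I. Introduction

Particle methods are the standard tool for inference in nonlinear state-space models. Calibrating such a model requires its likelihood or its smoothing distribution. The usual particle approximations of both collapse unless the number of particles is exponential in the dimension of the state [1], [2].

For *filtering*, a remedy is to split the state into blocks which are resampled separately [3], [4]. Rebeschini and van Handel [4], [5] proved that this gives dimension-free local errors when interactions are weak. Ning and Ionides [6] extended their analysis to parameter learning, again for weak interactions. Recent work [7] addresses the variance of the likelihood estimate and leaves the blocking bias unchanged.

For *smoothing*, Finke and Singh [1] showed that standard particle smoothers break down even when given independent and identically distributed (IID) samples from the exact filter. They proposed blocked smoothers, derived the asymptotic variance of idealised versions, and used them to estimate parameters in simulations. Their variance bound is exponential in the block size, so that accuracy improves only slowly with computing time. Two questions remain. What do these algorithms achieve with finitely many particles and strong interactions? And is the slow improvement a defect of blocking, or of the problem?

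This work answers both questions. Our contributions, stated in Section III, are as follows.

- In Subsection III-B, we bound the density of the sampled path relative to the joint smoothing distribution, for any interaction strength and any number of particles (Proposition 1). This yields guarantees for smoothing, the likelihood, the score and parameter estimation (Proposition 2).
- In Subsection III-C, we prove nearly matching lower bounds for *all* algorithms on *every* connected graph of bounded degree (Proposition 3). They rest on complexity assumptions and remain valid given exact filter samples.
- In Subsection III-D, we find the optimal polynomial-time estimation rate on lattices (Proposition 4).

Several ideas come from elsewhere. Jung and Shah [8] approximate log-partition functions by cutting edges, and Huggins and Roy [9] bound density ratios for standard particle methods. Marx proved the near-optimality of planar approximation schemes [10]. He also used multicommodity flows to prove lower bounds for exact constraint satisfaction on arbitrary graphs [11]; see [12] for exact Bayesian inference. Our embedding follows that strategy, but it must tolerate noise at every site and preserve the error per site. Noisy parities and related constraints give hardness results for hidden Markov models in [13], [14]. Lastly, El Alaoui and Montanari [15] showed that, with a little side information, estimating vertex labels on amenable graphs involves no statistical–computational gap at *fixed* accuracy. Proposition 4 locates the accuracy at which a gap opens for parameter estimation.

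## II. Blocked Particle Filtering and Smoothing

In this section, we recall the model class and the algorithms, and define our error criteria.

### A. Model Class

Let $\mathcal G$ be a connected graph with $V$ vertices and degrees at most $\Delta$. Let $\mathcal N(v)$ be the ball of radius $R\ge1$ around $v$, and put $\mathcal N(K)=\bigcup_{v\in K}\mathcal N(v)$. With time horizon $T$, there are $n=VT$ *sites* $(t,v)$.

Given $X_{t-1}=x$, the components $X_{t,v}$ are independent, with densities $p_{t,v}(x,\cdot)$ relative to measures $\psi_v$. These densities depend on $x$ only through $x_{\mathcal N(v)}$, and not at all if $t=1$. Given the states, the observations $Y_{t,v}$ are independent with densities $g_{t,v}(X_{t,v},\cdot)$. This is the class studied in [1], [4], except that the densities may vary with $t$ and $g_{t,v}$ may vanish.

For data $y$, put
$$h_{t,v}(x,z)=p_{t,v}(x,z)\,g_{t,v}(z,y_{t,v}),\qquad \gamma(x_{1:T})=\prod_{t,v}h_{t,v}(x_{t-1},x_{t,v}).$$
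The *log-likelihood* is $\ell=\log\int\gamma$. The *joint smoothing distribution* $\mathbb Q$ has density $e^{-\ell}\gamma$. The *filter* at time $t$ is the law of $X_t$ given $Y_{1:t}=y_{1:t}$. A set in the subscript of a density or weight denotes the product over that set.

### B. Algorithms

Fix a partition of the vertices into blocks $K$. Write $h_{t,v}=q_{t,v}G_{t,v}$, where $q_{t,v}(x,\cdot)$ is a proposal density and $G_{t,v}>0$.

**Algorithm 1 (blocked particle filter [4]).** For $t=1,\dots,T$, and conditionally independently for $i=1,\dots,N$:

1. If $t>1$, then independently for each block $K$, copy $\bar X^i_{t-1,K}$ from a particle $X^j_{t-1,K}$ chosen with probability proportional to $w^j_{t-1,K}$.
2. Independently for each $v$, draw $X^i_{t,v}\sim q_{t,v}(\bar X^i_{t-1},\cdot)$ and set $w^i_{t,v}=G_{t,v}(\bar X^i_{t-1},X^i_{t,v})$.

Return $\hat\ell=\sum_{t,K}\log\big(N^{-1}\sum_iw^i_{t,K}\big)$.

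**Algorithm 2 (blocked backward sampling [1]).** Independently for each block $K$:

1. Set $\tilde X_{T,K}=X^i_{T,K}$ with probability proportional to $w^i_{T,K}$.
2. For $t=T-1,\dots,1$, set $\tilde X_{t,K}=X^i_{t,K}$ with probability proportional to $w^i_{t,\mathcal N(K)}\,p_{t+1,K}(X^i_t,\tilde X_{t+1,K})$.

Let $\tilde{\mathbb Q}$ be the law of the concatenated path $\tilde X$, averaged over the particles. Together, the two algorithms take $O(nN)$ local operations.

### C. Goal

When the model depends on a parameter $\theta\in[0,1]$, let $P_\theta$ be the law of the data and let
$$B(\theta,\theta')=-\log\int\sqrt{dP_\theta\,dP_{\theta'}}$$
be the Bhattacharyya divergence. We judge a sampler with law $\tilde{\mathbb Q}$, a log-likelihood estimate $\hat\ell$, a score estimate $\hat S$ and an estimator $\hat\theta\in[0,1]$ by their errors per site:
$$e_{\rm sm}=\frac1n\mathrm{KL}(\tilde{\mathbb Q}\,\|\,\mathbb Q),\qquad e_{\rm lik}=\frac1n\mathbb E|\hat\ell-\ell|,$$
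$$e_{\rm sc}=\Big(\frac1n\int_0^1\mathbb E|\hat S(\theta)-\ell'(\theta)|\,d\theta\Big)^2,\qquad e_{\rm par}=\frac1n\sup_\theta\mathbb E_\theta B(\theta,\hat\theta).$$
The first is the gap per site in the variational bound that underlies the EM algorithm.

The *blocking profile* of $\mathcal G$ is
$$\beta(k)=\frac1V\min\#\{\text{edges joining different blocks}\},$$
where the minimum is over partitions into blocks of at most $k$ vertices. We always take $k<V$. Connectedness then gives $\beta(k)\ge1/(2k)$ and $n\beta(k)\ge1$.

## III. Optimality of Blocking

In this section, we state our results. All proofs are in the appendices.

### A. Assumptions

**Assumption 1 (bounded interactions).** For some $\varepsilon\ge1$ and all $(t,v)$,
$$\varepsilon^{-1}\le p_{t,v}\le\varepsilon,\qquad 0<\int g_{t,v}(z,y_{t,v})\,\psi_v(dz)<\infty,\qquad \sup G_{t,v}\le\varepsilon^2\inf G_{t,v}.$$

The constant $\varepsilon$ may be arbitrarily large. The third condition follows from the first two for the locally optimal proposal $q_{t,v}\propto h_{t,v}$, which is the one used in the simulations of [1].

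**Assumption 2 (regular parametrisation).** Assumption 1 holds for all $\theta$ with the same $\varepsilon$. Moreover, $\gamma^\theta=\gamma^0e^{H^\theta}$ where, for all paths and data,

a) $|H^\theta-H^{\theta'}|\le\Lambda n|\theta-\theta'|$;

b) $H^\theta$ is twice continuously differentiable in $\theta$, with $|\partial_\theta^2H^\theta|\le\Lambda n$.

Part b) is needed only for the score $\ell'(\theta)=\mathbb Q^\theta(\partial_\theta H^\theta)$. This is the main example in [1] of a smoothed functional that is additive in time and space.

**Assumption 3 (computational hardness).**

a) There is $\alpha>0$ such that, for all large $j$, no Boolean circuit of size $2^{\alpha j}$ decides satisfiability of 3-CNF formulas with $j$ clauses.

b) There are $\omega\in\mathbb N$, $\alpha,\kappa>0$ and $\mu\in(0,\frac12)$ with $\kappa+H_2(\mu)<1$ for which the following holds, where $H_2$ is the binary entropy. For all large $M$, there exists a binary matrix $A$ with $M$ rows, at most $\kappa M$ columns and at most $\omega$ ones in each row and column, such that no circuit of size $2^{\alpha M}$ distinguishes $As\oplus e$ from a uniform vector with advantage above $2^{-\alpha M}$. Here $s$ is uniform and $e$ has independent Bernoulli$(\mu)$ entries.

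Part a) is the circuit form of the exponential time hypothesis [16]. Part b) is an exponential form of Alekhnovich's assumption on sparse noisy parities [17], [18]. It asks only that *some* sparse matrices be hard. It is therefore unaffected by the recent constructions of easy instances on particular expanders [19], [20].

### B. Accuracy of Blocked Methods

Put $\lambda=\varepsilon^2$ and $\partial K=\{v\in K:\mathcal N(v)\not\subseteq K\}$. Let $b_K=|\partial K|+|\mathcal N(K)\setminus K|$ and $b=\sum_Kb_K$.

**Proposition 1 (density bound).** *Under Assumption 1, for every partition, all data and all $N\ge2$,*
$$\frac{d\tilde{\mathbb Q}}{d\mathbb Q}\le e^D\quad\text{and}\quad\mathbb E\,e^{\pm(\hat\ell-\ell)}\le e^D,\qquad\text{where}\quad D=T\Big(6b\log\lambda+\frac3{N-1}\sum_K\lambda^{2|K|}\Big).$$

The proof does not compare the particle system with its limit as $N\to\infty$, which could be unstable. It treats each block as a filter driven by arbitrary boundary inputs.

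**Proposition 2 (upper bounds).** *Use a partition attaining $\beta(k)$ and $N=1+\lceil k\lambda^{2k}\rceil$ particles. There is $C=C(\Delta,R,\varepsilon,\Lambda)$ such that the following hold.*

1. *Under Assumption 1, $e_{\rm sm}\le C\beta(k)$ and $e_{\rm lik}\le C\beta(k)$ for all data.*
2. *Under Assumption 2, the estimate $\hat S(\theta)=\partial_\theta H^\theta(\tilde X)$ satisfies $e_{\rm sc}\le C\beta(k)$ for all data.*
3. *Under Assumption 2a, any maximiser $\hat\theta$ of $\hat\ell$ over $\{0,\frac1{2k},\dots,1\}$ satisfies $e_{\rm par}\le C\beta(k)+n^{-1}\log(2k+1)$.*

### C. Breakdown of All Cheaper Methods

Proposition 2 achieves error $O(\beta(k))$ at cost $ne^{O(k)}$. We now show that little more is possible.

By an *algorithm of size $S$* we mean a Boolean circuit of size at most $S$. Its inputs are the data, random bits, and IID samples from each of the exact filters. A program with running time $S$ yields such a circuit of size $S^{O(1)}$.

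Let $k^*$ be the least integer with $\beta(k^*)\le\beta(k)/2$, and put $m=1+\lceil\log_2k^*\rceil$. We always have $k<k^*\le V$.

**Proposition 3 (lower bounds).** *Fix $\Delta$ and the constants in Assumption 3. There are constants $C,\varepsilon,\Lambda$ and a finite local state space with the following property. Let $\mathcal G$ be any connected graph with degrees at most $\Delta$, let $k<V$, and put $L=m^C$. Suppose that*
$$T\ge L/\beta(k)\qquad\text{and}\qquad n\le2^{k/L}.$$
*Consider models on $\mathcal G$ with $R=1$ and horizon $T$.*

1. *(Arbitrary data.) Under Assumption 3a, every algorithm of size $2^{k/L}$ which also receives the model as input has $e_{\rm sm}\ge\beta(k)/L$ for some model and data satisfying Assumption 1. The same holds for $e_{\rm lik}$.*
2. *(Data from the model.) Under Assumption 3b, for each of the four errors there is a model satisfying Assumption 2 on which every algorithm of size $2^{k/L}$ has error at least $\beta(k)/L$.*

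*In Part 2, the first three errors are averaged over data from $P_{\theta^*}$, for the least favourable $\theta^*$. Smoothing is performed at the known value $\theta^*$, and the likelihood is evaluated at the least favourable $\theta$.*

The condition on $n$ only says that the budget is at least the number of observations. In the models that we construct, exact filter samples can be generated in linear time. The breakdown found in [1, Prop. 1] for standard smoothers thus has a counterpart for all algorithms: sampling the smoother can be far harder than sampling the filter.

### D. Parameter Estimation on Lattices

Let $\mathcal G$ be the cube $\{1,\dots,T\}^d$, so that $n=T^{d+1}$. Consider the models which satisfy Assumption 2a and are strongly identified, in the sense that
$$B(\theta,\theta')\ge c_0\,n(\theta-\theta')^2\quad\text{for all }\theta,\theta'.\tag{1}$$
We measure an estimator by its largest root-mean-square error (RMSE) over $\theta$ and over this class.

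**Proposition 4 (polynomial-time rate).**

1. *The maximiser of the exact likelihood over a grid of mesh $1/n$ has RMSE $O(\sqrt{(\log n)/n})$.*
2. *For every $\delta>0$, the blocked estimator attains RMSE $O((\log n)^{-1/(2d)})$ with $O(n^{1+\delta})$ local operations.*
3. *Let $\varepsilon$, $\Lambda$ and $1/c_0$ be sufficiently large constants. Under Assumption 3b, all estimators of polynomial size have RMSE at least*
$$(\log n)^{-1/(2d)}(\log\log n)^{-O(1)}.$$
*The same bound holds for time-homogeneous models with $R=2$ on the cube of dimension $d+1$.*

### E. Scope

**Remark 1.** The lower bounds are conditional and concern the model class. The hard models are spatially inhomogeneous and depend on $\mathcal G$ and $k$. Particular models, such as weakly interacting ones, can be much easier. For time-homogeneous models in two or more dimensions, Proposition 4 shows that the rate is logarithmic but does not determine the exponent.

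**Remark 2.** In [1, Prop. 3], an exponentially small blocking bias is stated for arbitrary $\varepsilon$. Its proof invokes a theorem from [5] which requires weak spatial interactions, and some such condition is necessary. Indeed, at fixed $\varepsilon$, Lemma 3 below lets a hidden bit travel any distance with error probability at most $1/4$. An observation at time $T$ far outside $K$ can then move a smoothing marginal in $K$ by a constant, yet the blocked smoother on $K$ never uses that observation.

## IV. Summary

Without any decay of correlations, blocked particle methods achieve error $O(\beta(k))$ per site at cost $ne^{O(k)}$. Under the stated hardness assumptions, this trade-off is optimal on every connected graph of bounded degree, up to powers of $\log k^*$ in the error and in the exponent. Substantially better methods must therefore exploit more than local and bounded interactions.

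## Appendix A: Proofs for Subsection III-B

Auxiliary notation is local to each appendix.

**Lemma 1.** *Let $S$ be a sum of $j$ independent variables with values in $[a,\rho a]$, where $a>0$. Then $\mathbb E[1/S]\le(1+\rho/j)/\mathbb ES$.*

*Proof.* With $\mu=\mathbb ES$, we have $\mu/S=1-(S-\mu)/\mu+(S-\mu)^2/(\mu S)$. Take expectations, and use $S\ge ja$ and $\operatorname{Var}S\le\rho a\mu$. ∎

### A. Proof of Proposition 1

*The cut model.* Fix a configuration $o$. Define $h^\circ_{t,K}(x_K,z_K)$ by evaluating $h_{t,K}$ with the components outside $K$ frozen at $o$. Then
$$\lambda^{-|\partial K|}h^\circ_{t,K}\le h_{t,K}\le\lambda^{|\partial K|}h^\circ_{t,K}.\tag{2}$$
Let $\gamma^\circ$, $\ell^\circ$ and $\mathbb Q^\circ$ be built from $h^\circ$. By (2),
$$|\ell^\circ-\ell|\le bT\log\lambda,\qquad\mathbb Q^\circ\le\lambda^{2bT}\mathbb Q.\tag{3}$$
Put $u_{T,K}=1$ and $u_{t-1,K}(x)=\int h^\circ_{t,K}(x,z)u_{t,K}(z)\,\psi_K(dz)$. These functions are positive and satisfy $\sup u_{t,K}\le\lambda^{|K|}\inf u_{t,K}$.

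Let $\pi_{t,K}$ be the empirical measure of the $X^i_{t,K}$ with weights proportional to $w^i_{t,K}$. Set $\pi_{0,K}=\delta_{o_K}$ and $\bar X^i_0=o$. Define
$$d_{t,K}(z)=\pi_{t-1,K}\big(h^\circ_{t,K}(\cdot,z)\big),\qquad\nu_t=\bigotimes_K\frac{\pi_{t,K}}{d_{t,K}},$$
$$a_t=\prod_K\pi_{t,K}(u_{t,K}),\qquad U_{t,K}=\sum_iw^i_{t,K}\,u_{t,K}(X^i_{t,K}).$$
Almost surely, $d_{t,K}$ is positive at every particle. Note that $a_T=1$ and $a_0=e^{\ell^\circ}$.

*One step.* Let $\mathcal F_t$ be generated by Algorithm 1 up to time $t$, and put
$$\Gamma=\lambda^{2b}\prod_K\Big(1+\frac{\lambda^{2|K|}}{N-1}\Big)^3.$$
We claim that, for every $\mathcal F_{t-1}$-measurable function $f\ge0$,
$$\mathbb E\big[\nu_t(f)/a_t\,\big|\,\mathcal F_{t-1}\big]\le\Gamma\,\psi(f)/a_{t-1}.\tag{4}$$
To see this, expand over one particle index per block:
$$\frac{\nu_t(f)}{a_t}=\sum_{(i_K)}f\big((X^{i_K}_{t,K})_K\big)\prod_K\frac{w^{i_K}_{t,K}}{d_{t,K}(X^{i_K}_{t,K})}\cdot\prod_K\frac1{U_{t,K}}.$$
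Fix $(i_K)$, and increase the summand by deleting the term $i_K$ from each $U_{t,K}$.

Condition on $\mathcal F_{t-1}$ and on all the $\bar X^i_{t-1}$. The pairs $(X^i_{t,K},w^i_{t,K})$ are then independent over $(i,K)$. By (2) and Lemma 1, the conditional mean of the summand is at most
$$\lambda^{2b}\int f(z)\prod_K\frac{h^\circ_{t,K}(\bar X^{i_K}_{t-1,K},z_K)}{d_{t,K}(z_K)}\,\psi(dz)\;\prod_K\frac{1+\lambda^{2|K|}/(N-1)}{\sum_{i\ne i_K}u_{t-1,K}(\bar X^i_{t-1,K})},$$
where $0/0=0$.

Given $\mathcal F_{t-1}$, the $\bar X^i_{t-1,K}$ are independent over $(i,K)$, with laws $\pi_{t-1,K}$. Hence the integral and the denominators in the last product are mutually independent. The integral has mean at most $\psi(f)$. By Lemma 1, the reciprocal of the $K$th denominator has mean at most
$$\frac{1+\lambda^{|K|}/(N-1)}{(N-1)\,\pi_{t-1,K}(u_{t-1,K})}.$$
Summing over $(i_K)$ contributes a factor $N$ per block. This proves (4).

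*The sampled path.* Compare Algorithm 2 with the version whose backward weights are $w^i_{t,K}h^\circ_{t+1,K}(X^i_{t,K},\tilde X_{t+1,K})$. As $i$ varies, the ratio of the two weights varies by a factor of at most $\lambda^{2b_K}$. Each backward probability is therefore at most $\lambda^{2b_K}$ times its modified counterpart.

Multiplying the modified probabilities shows that, given the particles, the modified path has law $\gamma^\circ\cdot(\nu_1\otimes\dots\otimes\nu_T)$. For $F\ge0$, put
$$I_t=\mathbb E\Big[a_t^{-1}\int F\gamma^\circ\,d\big(\nu_1\otimes\dots\otimes\nu_t\otimes\psi^{\otimes(T-t)}\big)\Big].$$
Then $\tilde{\mathbb Q}(F)\le\lambda^{2bT}I_T$ and $I_0=\mathbb Q^\circ(F)$, while (4) gives $I_t\le\Gamma I_{t-1}$. With (3), we obtain
$$\tilde{\mathbb Q}(F)\le\lambda^{4bT}\Gamma^T\,\mathbb Q(F)\le e^D\,\mathbb Q(F).$$

*The likelihood.* Telescoping gives
$$e^{\hat\ell-\ell^\circ}=\prod_tR_t,\qquad R_t=a_{t-1}^{-1}\prod_K\frac{U_{t,K}}N.$$
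Apply the same two conditionings without deleting any term. This gives $\mathbb E[R_t\mid\mathcal F_{t-1}]\le\lambda^b$ and, by Lemma 1, $\mathbb E[R_t^{-1}\mid\mathcal F_{t-1}]\le\Gamma$. Iterating and using (3) completes the proof. ∎

### B. Proof of Proposition 2

Every vertex counted by $b_K$ lies within distance $R$ of an edge leaving $K$. Hence $b\le CV\beta(k)$. Since $1/k\le2\beta(k)$, we get $D\le Cn\beta(k)$. Proposition 1 and Jensen's inequality give $ne_{\rm sm}\le D$ and $ne_{\rm lik}\le D+\log2$. This proves Part 1.

For Part 2, put $\phi(\theta)=\ell(\theta)/n+\Lambda\theta^2/2$. Since $\ell''=\mathbb Q(\partial^2_\theta H)+\operatorname{Var}_{\mathbb Q}(\partial_\theta H)$, the function $\phi$ is convex. Also $|\phi'|\le2\Lambda$.

Let $0<s\le\frac12$ and $\theta\in[s,1-s]$. Taylor's formula gives $\pm s\,\partial_\theta H^\theta\le H^{\theta\pm s}-H^\theta+\Lambda ns^2/2$. By Proposition 1 and convexity,
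$$\begin{aligned}\log\mathbb E\,e^{\pm s(\hat S(\theta)-\ell'(\theta))}&\le D+n\big[\phi(\theta\pm s)-\phi(\theta)\mp s\phi'(\theta)\big]\\&\le D+ns\big[\phi'(\theta+s)-\phi'(\theta-s)\big].\end{aligned}$$
Jensen's inequality now yields
$$\frac1n\mathbb E|\hat S(\theta)-\ell'(\theta)|\le\frac{D+\log2}{ns}+\phi'(\theta+s)-\phi'(\theta-s).$$
The last difference integrates to at most $8\Lambda s$ over $[s,1-s]$. The remaining values of $\theta$ contribute at most $4\Lambda s$. Take $s=\min\{\sqrt{\beta(k)},\frac12\}$.

For Part 3, we use the affinity argument of [21]. Let $\theta^\circ$ be a grid point nearest to the true $\theta$. For any grid point $\vartheta$, the Cauchy–Schwarz inequality and Proposition 1 give
$$\mathbb P_\theta(\hat\theta=\vartheta)\le\mathbb E_\theta\,e^{(\hat\ell(\vartheta)-\hat\ell(\theta^\circ))/2}\le e^D\,\mathbb E_\theta\,e^{(\ell(\vartheta)-\ell(\theta^\circ))/2}\le e^{D+\Lambda n/(4k)-B(\theta,\vartheta)}.$$
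Multiply by $e^{B(\theta,\vartheta)}$, sum over $\vartheta$ and apply Jensen's inequality:
$$\mathbb E_\theta B(\theta,\hat\theta)\le D+\frac{\Lambda n}{4k}+\log(2k+1).\tag{5}$$
This proves Part 3. ∎

## Appendix B: Proof of Proposition 3

### A. Outline

We build a model whose hidden dynamics draw random bits and compute sparse parities of them in spite of the noise. The model then displays the parities and erases everything else. Filtering is trivial, whereas smoothing amounts to decoding. Lemma 2 finds regions of $\mathcal G$ in which bits can be moved quickly. Lemma 3 protects the bits against noise, and Lemma 4 assembles the model.

We write $\beta=\beta(k)$. Constants depend only on $\Delta$ and on Assumption 3, and the exponent $C$ in $L=m^C$ is chosen last. Since $2\le n\le2^{k/L}$, we have $k\ge m^C\ge2^C$. Taking $C$ large therefore makes $m$ and $k/m^{O(1)}$ as large as needed.

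### B. Expanding Sets

The *expansion* $\varphi(H)$ of a vertex set $H$ is the minimum of $e(S,H\setminus S)/|S|$ over subsets with $0<|S|\le|H|/2$. Here $e(\cdot,\cdot)$ counts edges.

**Lemma 2.** *There are $\varphi\in[1/k^*,\Delta]$ and disjoint sets $H_1,H_2,\dots$ with $k<|H_j|\le k^*$ and $\varphi(H_j)\ge\varphi$, such that*
$$\varphi\sum_j|H_j|\ge c\beta V/m^2.$$

*Proof.* Start from a partition attaining $\beta(k^*)$. While some part $H$ has more than $k$ vertices, split off a set $S_H$ attaining $\varphi(H)$. The final partition cuts at least $\beta V$ edges, and the initial one at most $\beta V/2$. Hence
$$\sum_H\varphi(H)|S_H|\ge\beta V/2.$$
Let $U(x)$ be the size of the union of those split parts $H$ for which $\varphi(H)\ge x$. A vertex belongs to $S_H$ at most $m$ times, because its part at least halves each time. Therefore
$$\frac{\beta V}2\le\int_0^\Delta\sum_{H:\varphi(H)\ge x}|S_H|\,dx\le m\int_0^\Delta U(x)\,dx.$$
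A positive expansion is at least $1/k^*$, so $U$ is constant on $(0,1/k^*]$. Let $\varphi$ maximise $xU(x)$ over $[1/k^*,\Delta]$. The last integral is then at most $\varphi U(\varphi)(1+\log(\Delta k^*))$.

Any two split parts are nested or disjoint. We may thus take the $H_j$ to be the maximal ones with expansion at least $\varphi$. ∎

### C. Reliable Circuits

A *line circuit* of width $w$ consists of *lines*, each a row of $w$ binary cells, which are updated in successive *layers*. A *node* is a cell in a given layer. In each layer, some disjoint pairs of lines are *coupled*, with one line of the pair reading the other. The inputs of a node in cell $i$ come from cells $i-1,i,i+1$ of the preceding layer, in its own line or in the line being read. Each node is of one of three types:

- a *source*, which is a fair bit in the first layer;
- a *sum* modulo 2 of at most three inputs, which includes copies and the constant 0;
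- a *vote*, which is the majority of three inputs having the same ideal value.

The *ideal value* of a node is its noiseless value, a linear form in the sources. Some nodes in the last layer are *outputs*. Sources and outputs are called *terminal*, and all other nodes *ordinary*.

In a *noisy run*, every node other than a source is flipped independently with probability $\eta$. We have
$$\operatorname{maj}(x\oplus e_1,x\oplus e_2,x\oplus e_3)=x\oplus\operatorname{maj}(e_1,e_2,e_3).$$
By induction, the difference between the actual and ideal values of a node therefore depends on the flips alone.

The next lemma adapts the constructions of von Neumann [22] and Tsirelson [23].

**Lemma 3.** *There are absolute constants $P$ and $\eta_0>0$ with the following property. Let $\mathcal C$ be a line circuit of width 1 with $D_0\ge2$ layers and at most two terminal nodes per line. For each $r\ge1$, there is a line circuit $\mathcal C_r$ of width $18^r$, with the same lines, sources and ideal outputs, such that:*

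1. *Each layer of $\mathcal C$ becomes $P^r$ layers with the same couplings. In the last of these, every cell copies itself.*
2. *In a noisy run with $\eta\le\eta_0$, each line can be declared good or bad on the basis of its own flips. It is bad with probability at most $26P\eta+D_02^{-2^r}$. An output is correct if all the lines on which it depends in $\mathcal C$ are good.*

*Proof.* We describe one refinement of an arbitrary line circuit, and then apply it $r$ times.

*Construction.* Replace each cell by a *colony* of 18 cells, and each layer by a *period* of $P$ layers. A colony holds 18 bits, called *registers*, arranged in six banks of three. Registers may be moved by swapping adjacent cells, and a swap consists of two copy nodes.

A node $z$ in layer $t$ is assigned three banks of its colony, according to the parity of $t$. We call these its *replicas*. A terminal node uses only one replica. A replica *owns* the at most $6P$ new nodes that hold its registers during periods $t$ and $t+1$. Different replicas own disjoint sets of nodes.

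During period $t$, each replica of $z$ proceeds as follows.

- For the $j$th input $z'$ of $z$, it copies the result of the first replica of $z'$ into its own register $j$.
- If $z'$ is ordinary, it then replaces register $j$ by the vote of that register and the results of the other two replicas of $z'$.
- Finally, it applies the gate of $z$ to its registers and stores the result in register 1.

Each operation involves at most three registers from neighbouring colonies. A bounded number of swaps within their lines brings them to consecutive positions, with the target in the middle. We apply the gate and undo the swaps. Uninvolved cells copy themselves.

To avoid conflicts, we treat the three residue classes of colonies in turn, separately for reading and non-reading lines. Hence an absolute constant $P$ suffices, including a final layer of self-copies.

The first new layer is zero, except that register 1 of the replica of a source is a source. The new outputs are the results of the replicas of the old outputs, taken in the last layer. Ideal values are preserved, and Part 1 follows.

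*Faults.* Given a set of *faulty* nodes, call a node *safe* if it is not faulty and is one of the following: a source, a sum of safe inputs, or a vote with at least two safe inputs. If the faulty nodes are the flipped ones, then safe nodes take their ideal values.

Given faults in the refined circuit, call a replica *clean* if it owns no faulty node. Declare an ordinary old node faulty if fewer than two of its replicas are clean. Declare a terminal old node faulty if its replica is not clean.

We claim that every clean replica of a safe old node holds a safe result, from its computation until the end of the next period. This is clear in the first layer. Inductively, let $z'$ be a safe input of $z$. If $z'$ is a source, its only result is safe. Otherwise, at least two of its three results are safe. In both cases, a clean replica of $z$ obtains a safe register from $z'$. Applying the gate of $z$ proves the claim. In particular, safe old outputs give safe new outputs.

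*Probabilities.* Suppose that new nodes are faulty independently, with probability at most $\eta_j$ if ordinary and $a_j$ if terminal. By disjoint ownership, old nodes are also faulty independently, with probabilities at most
$$\eta_{j+1}=3(6P\eta_j)^2,\qquad a_{j+1}=a_j+6P\eta_j.$$
Start both recursions at $\eta\le1/(216P^2)$. Then the ordinary rate at least halves at each step, $\eta_r\le2^{-2^r}$ and $a_r\le(1+12P)\eta$. Call a line bad if it contains a faulty node of $\mathcal C$. A union bound gives Part 2. ∎

### D. The Hard Models

We use the following theorem of Leighton and Rao [24]. *Let $H$ be a graph of bounded degree and expansion at least $\varphi$. The edges of any bounded-degree graph on the same vertices can be routed along paths in $H$ of length $O(\varphi^{-1}\log|H|)$, with $O(\varphi^{-1}\log|H|)$ paths through each edge. The paths can be found in randomised polynomial time.*

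**Lemma 4.** *Fix $\omega\in\mathbb N$, $\xi>0$ and $\mu\in(0,\frac12)$. There are constants $C_0,\varepsilon$ and a finite local state space such that the following holds when $m$ is large and $T\ge m^{C_0}/\beta$. Let $A$ be a binary matrix with $M\le k/m^{C_0}$ rows, at most $M$ columns, and at most $\omega$ ones in each row and column. For $\nu\in[\mu,\frac12]$, there is a model on $\mathcal G$ with $R=1$ which satisfies Assumption 1 and has these properties.*

1. *Apart from constants and independent fair bits, the data are*
$$Z=\mathbf As\oplus E\oplus e\in\{0,1\}^{\bar M},\qquad n\beta/m^{C_0}\le\bar M\le n,$$
*where $\mathbf A$ is block diagonal with copies of $A$. The vectors $s,E,e$ are independent, $s$ is a uniform vector contained in the hidden path, and $e$ is IID Bernoulli$(\nu)$. The value $\nu$ enters only through $e$.*
2. *The underlying randomness splits into at most $2\bar M$ independent groups. Each group affects at most $\omega$ coordinates of $Z$ and of $E\oplus e$, and each coordinate is affected by at most $\omega+1$ groups.*
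3. *The groups are bad independently of one another and of $(s,e)$, each with probability at most $\xi$. We have $E_i=0$ unless a group affecting coordinate $i$ is bad.*
4. *Each filter is either the point mass at $Y_t$, or a law which depends on neither the data nor $\nu$ and can be sampled in $O(n)$ operations.*

*Given the sets from Lemma 2, the model can be computed from $A$ in randomised time polynomial in $n$.*

*Proof.* Put $r=\lceil2\log_2m\rceil$, $w=18^r$ and $W=(2m+1)w$. Then $w$, $W$ and $P^r$ are all $m^{O(1)}$. We work separately in each set $H$ from Lemma 2.

*Clusters.* Root a spanning tree of $H$, and repeatedly remove a lowest subtree with at least $W$ vertices. Attach any remainder to the last subtree removed. This partitions $H$ into connected *clusters* with between $W$ and $(\Delta+1)W$ vertices.

Walking around a spanning tree of a cluster gives a cyclic tour of length at least $W$, which visits each vertex at most $\Delta$ times. On this tour, mark $2m+1$ disjoint stretches of $w$ positions, called *berths*. One is the home berth. Of the others, $m$ are used in even rounds and $m$ in odd rounds.

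Take $\lfloor|H|/(2(\Delta+1)WM)\rfloor$ copies of $A$. For large $C_0$ this number is positive, so the copies have at least $|H|/(4(\Delta+1)W)$ rows in total. Create one line for each row and column of each copy. Lay each line along the home berth of a cluster of its own.

A column line holds a source bit and never moves. A row line starts at zero, visits the column lines indicated by its row, adds their bits, and returns home. Its final bit is an output.

*Routes.* Choose a vertex in each home cluster, and join those of a row and a column whenever the matrix entry is 1. Route this graph by the Leighton–Rao theorem. A row line goes out and back along each of its paths in turn. For some integer $D_1=O(Wm/\varphi)$, each of these walks has length at most $D_1$, and together they visit any cluster at most $D_1$ times.

Following [25], delay each walk by an independent uniform element of $\{1,\dots,D_1\}$, and then let it take one step per *round*. The number of active walks in a given cluster and round is a sum of independent indicators with total mean at most 1. It reaches $m$ with probability at most $1/m!$. There are at most $k^*(2D_1+2)\le8^m$ pairs of a cluster and a round. For large $m$, most choices of delays therefore leave at most $m$ active walks in every cluster in every round. Fix such a choice.

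*Moves.* In each round, give each active row line its own berth of the appropriate parity in its current cluster. Between rounds, the line slides along the tours to its next berth, advancing one position per layer. When its walk has reached the far end of a path, it first slides onto the home berth of that cluster. There it is coupled to the column line for one layer and adds its bit.

A move involves at most two clusters, and each cluster is involved in at most $2m$ moves between consecutive rounds. Greedy colouring splits these moves into $4m$ batches, with disjoint clusters within each batch. A move follows the tours for a bounded number of laps, so it takes $O(W)$ layers. At most one line moves in a cluster at any time. Each vertex therefore carries a bounded number of cells.

This schedule defines a circuit $\mathcal C$ of width 1. We pad it to a depth $D_0\le m^{O(1)}/\varphi$ which is common to all the sets $H$.

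*The model.* Replace $\mathcal C$ by $\mathcal C_r$, and place the $w$ cells of each line on its $w$ positions. Perform each advance during the layer of self-copies provided by Lemma 3. Every node then reads only its own vertex and adjacent vertices.

The state at a vertex is a bounded number of bits, which store the cells lying on it. Unused bits are fair coins. One time step performs one noisy layer, and the observations during these steps are constant.

After the last layer comes one more step. In it, each output is copied and flipped with probability $\nu$, all other bits become fair coins, and the whole state is observed exactly. These $\tau=D_0P^r+1$ steps form an *epoch*. We run $\lfloor T/\tau\rfloor$ independent epochs and fill any remaining steps with unobserved fair bits.

Choose a dyadic constant $\eta\le\eta_0$ with $26P\eta\le\xi/2$. Since $D_0\le m^{O(1)}2^m$ and $2^r\ge m^2$, each line is bad with probability at most $\xi$. All local transition probabilities are bounded below by a constant. Hence Assumption 1 holds for counting measure and the locally optimal proposal.

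Lemma 2 gives $\varphi\ge c\beta/m^2$, so $\tau\le m^{O(1)}/\beta\le T$ for large $C_0$. The total number of outputs is therefore
$$\bar M\ge\frac T{2\tau}\cdot\frac{\sum_j|H_j|}{4(\Delta+1)W}\ge\frac{n\beta}{m^{C_0}}.$$

Let $E$ be the vector of output errors of the noisy circuits. It depends on the flips alone, which gives Property 1. Take one group for each line in each epoch, and include $e_i$ in the group of row $i$. Only row lines read other lines, and they read only their own columns. This gives Properties 2 and 3.

At the end of an epoch, the filter is a point mass. At any other time, the state is independent of all observations so far, and its law does not involve $\nu$. This gives Property 4. Every step of the construction runs in randomised polynomial time. ∎

We will also use the standard inequality
$$\tilde Q(G)\le\frac{\mathrm{KL}(\tilde Q\,\|\,Q)+\log2}{\log(1/Q(G))},\tag{6}$$
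which holds for probability measures $\tilde Q,Q$ and any event $G$. Below, $|\cdot|$ denotes Hamming weight.

### E. Arbitrary Data

We use the quasi-linear PCP theorem [26], combined with the degree reduction of [27]. *There are $\zeta>0$ and a polynomial-time map from 3-CNF formulas with $j$ clauses to 3-CNF formulas with $j(\log j)^{O(1)}$ clauses and boundedly many occurrences of each variable. Satisfiable formulas remain satisfiable. For the image of an unsatisfiable formula, every assignment violates at least a fraction $\zeta$ of the clauses.*

Apply this map to a formula with $j=\lfloor k/m^{C_1}\rfloor$ clauses. Replace each resulting clause by seven equations, which state that the non-empty sums of its three literals equal 1. A satisfied clause violates three of these equations, and a violated clause violates all seven.

This gives a system $As=z$ with $M$ rows. For a large constant $C_1$, it meets the conditions of Lemma 4. Put $a_0=3/7$ and $a_1=(3+4\zeta)/7$. The minimum of $|As\oplus z|$ is $a_0M$ in the satisfiable case, and at least $a_1M$ otherwise.

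Choose a dyadic $\mu$ with $128\mu^{a_1-a_0}\le e^{-1}$, and apply Lemma 4 with $\nu=\mu$ and $\xi=\mu^\omega$. As data, take the vector $\mathbf z$ made of copies of $z$, and set the other observed bits to zero. Let $G=\{|\mathbf As\oplus\mathbf z|\ge a_1\bar M\}$.

The weight $|E|$ is at most $\omega$ times the number of bad groups. Markov's inequality therefore gives
$$\begin{aligned}\mathbb P(Z=\mathbf z,\,G)&\le\mathbb P(|E|+|e|\ge a_1\bar M)\\&\le\mu^{a_1\bar M}\,2^{\bar M}(1+\xi\mu^{-\omega})^{2\bar M}=(8\mu^{a_1})^{\bar M}.\end{aligned}$$
In the satisfiable case, consider the event that $s$ is a fixed optimal vector and that no group is bad. It gives
$$\mathbb P(Z=\mathbf z)\ge2^{-\bar M}(1-\xi)^{2\bar M}\mu^{a_0\bar M}(1-\mu)^{\bar M}\ge(\mu^{a_0}/16)^{\bar M}.$$

In the unsatisfiable case, $G$ is certain. The log-likelihoods in the two cases are thus separated by a known interval of length $\bar M$. An estimate with $\mathbb E|\hat\ell-\ell|\le\bar M/8$ decides satisfiability with error probability at most $1/4$.

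In the satisfiable case, we also have $\mathbb Q(G)\le e^{-\bar M}$. By (6), a sampler with divergence at most $\bar M/8$ then avoids $G$ with probability at least $3/4$. So it too decides satisfiability.

By Property 4, the filter samples can be simulated. We amplify the success probability by repetition and then fix the random bits. An algorithm of size $2^{k/L}$ thus yields a circuit for satisfiability of size $(n2^{k/L})^{O(1)}=2^{O(k/L)}$. For large $C$, this is below $2^{\alpha j}$, which contradicts Assumption 3a.

Both errors therefore exceed $\bar M/(8n)\ge\beta/L$ on some input. This proves Part 1.

### F. Data from the Model

Take $A$ from Assumption 3b, with $M=\lfloor k/m^{C_0}\rfloor$. Choose $a>0$ such that $\mu+3a<\frac12$ and $\kappa+H_2(\mu+3a)<1$. Apply Lemma 4 with $\xi=a/(\omega+1)$ and $\nu=\mu+a\theta$. Then $\mathbb P(E_i\oplus e_i=1)\le\mu+2a$.

The function $H^\theta$ is a sum of $\bar M$ terms with bounded first and second derivatives, so Assumption 2 holds. Put $\rho=\bar M/n$. It suffices to bound each error below by $c\rho$. We ignore the observed bits outside $Z$, and write $P_{\rm u}$ for the uniform law of $Z$.

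*Concentration.* Suppose that changing one coordinate changes $f$ by $O(1)$. Property 2 and the bounded differences inequality give, for all $\theta$ and all real $x$,
$$\log\mathbb E_\theta\,e^{x(f(Z)-\mathbb E_\theta f(Z))}\le C_2\bar Mx^2.\tag{7}$$
The same holds with $E\oplus e$ in place of $Z$.

*The parameters are statistically far apart.* We claim that
$$B(\theta,\theta')\ge c\bar M(\theta-\theta')^2.\tag{8}$$
The entropy of $Z$ is at most $\bar M(\kappa+H_2(\mu+2a))$ bits. Hence $K_\theta:=\mathrm{KL}(P_\theta\|P_{\rm u})\ge c\bar M$.

Let $\theta<\theta'$. The law $P_{\theta'}$ arises from $P_\theta$ by independently replacing each coordinate with a fair bit, with some probability $\sigma\ge2a(\theta'-\theta)$. By Shearer's inequality, the retained coordinates carry on average at least a fraction $1-\sigma$ of the entropy. Convexity of relative entropy then gives $K_{\theta'}\le(1-\sigma)K_\theta$.

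Put $f=\log(dP_\theta/dP_{\rm u})$. Changing one coordinate changes $f$ by at most $\log(1/\mu)$. Moreover,
$$\delta:=\mathbb E_\theta f-\mathbb E_{\theta'}f\ge K_\theta-K_{\theta'}\ge c\bar M(\theta'-\theta).$$
By the Cauchy–Schwarz inequality and (7),
$$e^{-B(\theta,\theta')}\le\big(\mathbb E_\theta e^{-xf}\;\mathbb E_{\theta'}e^{xf}\big)^{1/2}\le e^{-x\delta/2+C_2\bar Mx^2}.$$
Optimising over $x$ proves (8).

*The parameters are computationally indistinguishable.* Let $\Phi\in[0,1]$ be computed by an algorithm of size $2^{O(k/L)}$. We claim that, for all $\theta$,
$$|\mathbb E_\theta\Phi-\mathbb E_{\rm u}\Phi|\le n2^{-\alpha M}\le n^{-3}.\tag{9}$$
Comparing $\Phi$ with a random threshold reduces the claim to binary $\Phi$. By Property 4, the filter samples are copies of the data or independent randomness whose law does not depend on $\theta$. We generate them in the same way under $P_{\rm u}$.

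Under $P_\theta$, the vector $Z$ is a concatenation of at most $n$ independent samples from Assumption 3b, plus an independent vector. This last vector consists of $E$ and the extra noise that raises $\mu$ to $\nu$. Replace the samples by uniform vectors one at a time. If one replacement changed the mean by more than $2^{-\alpha M}$, then fixing all other randomness would give a circuit that violates Assumption 3b. For large $C$, this circuit has size below $2^{\alpha M}$, and also $n^4\le2^{\alpha M}$. This proves (9).

*Smoothing.* Let $\theta=0$ and $G=\{|\mathbf As\oplus Z|\ge(\mu+3a)\bar M\}$. By (7), the event $G$ has probability at most $e^{-c\bar M}$ under the joint law of the data and the hidden path.

The averaged divergence $ne_{\rm sm}$ is the relative entropy of the joint law of the data and the *sampled* path with respect to that law. If $e_{\rm sm}\le c'\rho$ for a small constant $c'$, then (6) shows that the sampled path avoids $G$ with probability at least $1/2$.

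Under $P_{\rm u}$, however, a vector $s$ avoiding $G$ exists with probability at most $2^{\bar M(\kappa+H_2(\mu+3a)-1)}$. This contradicts (9).

*Parameter estimation.* By (9), $|\mathbb E_0\hat\theta-\mathbb E_1\hat\theta|\le2n^{-3}$. Hence $\mathbb E_\theta(\hat\theta-\theta)^2\ge1/16$ for $\theta=0$ or for $\theta=1$. By (8), $e_{\rm par}\ge c\rho$.

*Likelihood.* Put $F=\ell(1)-\ell(0)$, so that $|F|\le\Lambda n$. Then
$$\mathbb E_1F-\mathbb E_0F=\mathrm{KL}(P_1\|P_0)+\mathrm{KL}(P_0\|P_1)\ge4B(0,1)\ge c\bar M.\tag{10}$$
Clip $\hat\ell(1)-\hat\ell(0)$ to $[-\Lambda n,\Lambda n]$, which does not increase its error. By (9), its means under $P_0$ and $P_1$ differ by $O(n^{-2})$. Hence $e_{\rm lik}\ge c\rho$ for some $\theta^*,\theta\in\{0,1\}$.

*Score.* Reparametrise the model by $\chi(\theta)=\sin^2(\pi j\theta/2)$, where now $j=\lceil\rho^{-1/2}\rceil$. Assumption 2 still holds, because $\bar Mj^2\le4n$. Both $P_0$ and $P_1$ belong to the new family, and
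$$\int_0^1\operatorname{sign}(\chi')\,(\ell\circ\chi)'\,d\theta=jF.$$
By (10), the means of this integral under the two laws differ by at least $cn\sqrt\rho$. By (9), the means of the clipped estimate $\hat S(\theta)$ differ by $O(n^{-2})$ for every $\theta$. The integrated error is therefore at least $cn\sqrt\rho$ under one of the two laws, so $e_{\rm sc}\ge c\rho$. This proves Part 2. ∎

## Appendix C: Proof of Proposition 4

Cutting the cube into subcubes gives $\beta(k)\le d/\lfloor k^{1/d}\rfloor$. Conversely, by the Loomis–Whitney inequality, a block $K$ contains at most $d|K|-d|K|^{1-1/d}$ edges. Since the cube has $dV(1-1/T)$ edges, we get $\beta(k)\ge d(k^{-1/d}-1/T)$. For $k\le(T/2)^d$, it follows that $\beta(k)\asymp k^{-1/d}$ and $k^*=O(k)$.

Part 1 follows from (1) and the proof of (5), with $D=0$ and mesh $1/n$. Part 2 follows from (1) and Proposition 2, with $k=\lfloor c\log n\rfloor$ and $c$ small in terms of $\delta$.

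For Part 3, take $k=\lceil(\log n)(\log\log n)^{C+1}\rceil$. For large $n$, the conditions of Proposition 3 hold and $2^{k/L}$ exceeds any fixed power of $n$. The model of Appendix B-F has
$$\rho\ge(\log n)^{-1/d}(\log\log n)^{-O(1)}.$$
Reparametrise it by $\nu=\mu+a\min\{\theta/\sqrt\rho,1\}$. Also append to every observation an independent coin with success probability $(1+(\theta-\sqrt\rho)_+)/4$. Assumption 2a holds because $\bar M/\sqrt\rho\le n$.

The divergence $B$ is additive over independent observations. Hence (8) gives
$$B(\theta,\theta')\ge cn\Big[\big(\theta\wedge\sqrt\rho-\theta'\wedge\sqrt\rho\big)^2+\big((\theta-\sqrt\rho)_+-(\theta'-\sqrt\rho)_+\big)^2\Big]\ge\frac{cn}2(\theta-\theta')^2,$$
which is (1). The coins have the same law at $\theta=0$ and $\theta=\sqrt\rho$. By (9), the means of $\hat\theta$ at these two values differ by at most $2n^{-3}$. Its RMSE is thus at least $\sqrt\rho/4$ at one of them.

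For the time-homogeneous version, work on $\mathcal G\times\{1,\dots,T\}$ and start from fair bits. At every later time, let vertex $(v,j)$ apply $p_{j,v}$ to slice $j-1$. At every time, let it emit through $g_{j,v}$. The diagonals $t-j=\text{const}$ are then independent runs of the original model, and there are $nT$ sites.

Since $\tau\le T/2$ for large $n$, at least $T\bar M/2$ of the $T\bar M$ outputs come from complete epochs. This gives (1) and Assumption 2a, with $nT$ in place of $n$.

An epoch that starts midway from fair bits still has an output of the form $\mathbf As\oplus E\oplus e$ with independent terms. Indeed, fair bits can be written as ideal values plus independent fair errors. The proof of (9) therefore applies unchanged, and so does the lower bound. ∎

## References

[1] A. Finke and S. S. Singh, "Approximate smoothing and parameter estimation in high-dimensional state-space models," *IEEE Trans. Signal Process.*, 2017.

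[2] T. Bengtsson, P. Bickel and B. Li, "Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems," *IMS Collections*, 2008.

[3] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," *UAI*, 1998.

[4] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, 2015.

[5] P. Rebeschini and R. van Handel, "Comparison theorems for Gibbs measures," *J. Stat. Phys.*, 2014.

[6] N. Ning and E. L. Ionides, "Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality," *J. Mach. Learn. Res.*, 2023.

[7] N. Ning, "Twisted block particle filters: A local particle-system change of measure for high-dimensional state-space models," arXiv:2611.28848, 2026.

[8] K. Jung and D. Shah, "Local algorithms for approximate inference in minor-excluded graphs," *NIPS*, 2007.

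[9] J. H. Huggins and D. M. Roy, "Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs," *Bernoulli*, 2019.

[10] D. Marx, "On the optimality of planar and geometric approximation schemes," *FOCS*, 2007.

[11] D. Marx, "Can you beat treewidth?" *Theory Comput.*, 2010.

[12] J. Kwisthout, H. L. Bodlaender and L. C. van der Gaag, "The necessity of bounded treewidth for efficient inference in Bayesian networks," *ECAI*, 2010.

[13] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Ann. Appl. Probab.*, 2006.

[14] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," *STOC*, 2018.

[15] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313, 2019.

[16] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

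[17] M. Alekhnovich, "More on average case vs approximation complexity," *FOCS*, 2003.

[18] B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen and L. Zichron, "Secure arithmetic computation with constant computational overhead," *CRYPTO*, 2017.

[19] J. Błasiok, P. Lou, A. Rosen and M. Sudan, "Expanders meet Reed–Muller: Easy instances of noisy k-XOR," arXiv:2604.04188, 2026.

[20] I. M. Hair and A. Sahai, "Expanding codes with polynomial stretch," arXiv:2604.10479, 2026.

[21] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.

[22] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," *Automata Studies*, 1956.

[23] B. S. Tsirelson, "Reliable storage of information in a system of unreliable components with local interactions," *Lecture Notes in Math.* 653, 1978.

[24] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

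[25] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[26] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[27] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.
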